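# Oracle Limits of Quantum Dimensionality Reduction and the Second-Order Cost of Compressing Low-Rank Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum dimensionality reduction aims to move data of rank $R$ from $n$ qubits to about $\log R$ qubits. The resonant and phase-estimation algorithms for this task end with an erasure step that uses a separately supplied reference state. Here we determine the cost of reduction when only a circuit preparing the data set is available. Relative to a classical oracle, we construct an efficiently preparable data set of rank two and constant spectral gap for which $n-\omega(\log n)$ qubits give a polynomial-size decoder only a negligible advantage over one classical bit. Compression becomes possible in blocks. Suppose the data and index registers have $n$ qubits, and the covariance matrix $A$ has fixed, distinct nonzero eigenvalues and entropy $H>0$. We give an efficient code that stores $m$ copies, at fixed error $\epsilon<1/2$, in
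$$mH+\Big(\sqrt{2/\pi}\,\operatorname{tr}\sqrt A+O_\epsilon(1)\Big)\,n\sqrt m$$
qubits, as $n,m\to\infty$ with $m\le\mathrm{poly}(n)$. Relative to a classical oracle, the same expression is a worst-case lower bound, even for an unbounded encoder. For rank two and fixed $m$, we find the limiting worst-case fidelity in this model exactly. It is a step function of the number of qubits kept.

## I. INTRODUCTION

Many quantum machine learning algorithms rely on data that lie near a subspace of small dimension. Dimensionality reduction (DR) transfers such data to a small register, where they can be stored or classified more cheaply. Quantum principal component analysis (PCA) [1], PCA-based compression [2] and quantum autoencoders [3] all serve this purpose. Information theory permits large savings. A source of rank $R$ fits into $\lceil\log R\rceil$ qubits, and $m$ copies fit into $mH+O(\sqrt m)$ qubits, where $H$ is the entropy [4,5].

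The quantum resonant dimensionality reduction (QRDR) algorithm of Yang et al. [6] divides the task into two parts. A resonant transition first attaches a label $k$ to each principal component $|v_k\rangle$. The component is then erased, $|k\rangle|v_k\rangle\mapsto|k\rangle|0\rangle$. Following Ref. [2], the erasure uses a reference state that overlaps all the components and has a reversible preparation circuit. It is natural to ask whether low rank alone is enough, and what the cost is if it is not.

Earlier results do not decide this. The limitations of Ref. [7] concern maps that are chosen independently of the data. Random dimension reduction [8] retains unitarily invariant properties of low-rank states, but supplies no decoder. Computational obstructions to compression were proved by Bostanci et al. [9], and by Leone et al. [10] even for vanishing entropy. Those arguments use components that look highly mixed to an efficient observer, and such components have superpolynomial rank. At low rank, Ref. [10] shows that the related task of entanglement distillation is efficient.

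We show that, relative to a classical oracle, low rank is not enough, and we determine the cost. The lower bounds cover circuits that depend arbitrarily on the data, so they apply to every training method. They assume no entanglement shared between encoder and decoder.

* **One copy (Theorem 1).** Already at rank two, polynomial-size decoders need $n-O(\log n)$ qubits to improve noticeably on a classical label.
* **Many copies (Theorem 2).** For a fixed nondegenerate spectrum of rank at least two, the worst-case second-order term has order $n\sqrt m$. Its coefficient is $\sqrt{2/\pi}$ times the nuclear norm of the normalized data matrix, up to an additive term bounded in terms of the error alone. The matching algorithm needs no oracle.
* **Few copies (Theorem 3).** For two distinct eigenvalues and a fixed number of copies, the upper and lower bounds coincide as $n\to\infty$.

The obstruction is a superselection rule [11] enforced by computational hardness: principal components can be created and erased only in pairs. Schuch, Verstraete and Cirac [12] showed that, under a physical superselection rule, charge fluctuations form a resource separate from entropy. Aaronson [13] discussed the difficulty of removing garbage from a prepared state, and Zhandry [14] used conserved numbers of copies to prove space bounds with unitary oracles. Our analysis borrows the recording of oracle queries [15], its interpretation in terms of particles [16], and the use of high moments against nonuniform algorithms [17].

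Section II defines the task and gives the algorithm. Section III constructs the hard data set and proves its conservation law. Section IV derives the three theorems, and Sec. V discusses their scope.

## II. THE FRAMEWORK OF THE ALGORITHM

### A. Dimensionality reduction and its expression as a code

A normalized data set of rank $R$ is represented by
$$|X\rangle=\sum_i\|x_i\|\,|x_i\rangle|i\rangle=\sum_{k=1}^R\sqrt{\lambda_k}\,|v_k\rangle|u_k\rangle, \tag{1}$$
where the second form is its Schmidt decomposition. The data register and the index register each have $n$ qubits. The covariance matrix is $A=\sum_k\lambda_k|v_k\rangle\langle v_k|$, and $H=-\sum_k\lambda_k\log\lambda_k$, with logarithms to base two. The target of DR is
$$|Z\rangle=\sum_k\sqrt{\lambda_k}\,|z_k\rangle|u_k\rangle, \tag{2}$$
where the $|z_k\rangle$ are orthonormal states of $r$ qubits. QRDR takes $|z_k\rangle=|k\rangle$.

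A circuit of size $s$ has at most $s$ gates and $s$ qubits. Its gates are arbitrary two-qubit unitaries and, if a Boolean oracle $O$ is present, queries $|a\rangle\mapsto(-1)^{O(a)}|a\rangle$. Ancillas start in zero, and qubits may be discarded at the end. The circuit may depend on the data and on the oracle. A source is *efficient* if polynomial-size circuits prepare $|X\rangle$ exactly and return their ancillas to zero.

An *$r$-qubit code* for $m$ copies has an encoder from $m$ data registers to $r$ qubits, and a decoder in the opposite direction. If their composition has Kraus operators $E_i$, it reproduces $|X\rangle^{\otimes m}$ with fidelity
$$F=\sum_i|\operatorname{tr}(A^{\otimes m}E_i)|^2. \tag{3}$$
The error is $1-F$. In our lower bounds the encoder is unrestricted. It may be any instrument $\{\mathcal E_\omega\}$, whose classical outcome $\omega$ is sent for free and selects the decoder $\mathcal D_\omega$. Only the size of each $\mathcal D_\omega$ is bounded.

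For $\mathbf k\in[R]^m$, write $|v_{\mathbf k}\rangle=|v_{k_1}\rangle\cdots|v_{k_m}\rangle$. The *type* $\tau\in\mathbb N^R$ of $\mathbf k$ counts the occurrences of each label. We write $\mathbf k\in\tau$, and let $\#\tau$ be the number of strings of that type. A random type always has the multinomial distribution with parameters $m$ and $\lambda$.

### B. A block algorithm without a reference state

Consider an efficient source with fixed, distinct eigenvalues $\lambda_1,\dots,\lambda_R$. Two operations are available.

The first is labelling, $|v_k\rangle|0\rangle\mapsto|v_k\rangle|k\rangle$. The preparation circuit gives a block encoding of $A$. Since the gaps are constant, singular value transformation implements labelling with error $2^{-n}$ in $O(n)$ calls [18].

The second is pair creation, $|0\rangle|0\rangle\mapsto|v_k\rangle|u_k\rangle$. It is obtained by amplifying the label $k$ in $|X\rangle$. Because $\lambda_k$ is known, amplitude amplification is exact apart from the labelling error [19].

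Neither operation erases a single $|v_k\rangle$. However, registers can be discarded harmlessly if their state does not depend on $\mathbf k$. The algorithm therefore discards a fixed stock $|\Theta\rangle=\bigotimes_k|v_k\rangle^{\otimes\bar\tau_k}$ and transmits the deviation from it.

> **Algorithm 1: Block dimensionality reduction**
>
> **Inputs:** $m$ data registers, a stock $\bar\tau\in\mathbb N^R$ with $\sum_k\bar\tau_k\le m$, and a radius $w$.
>
> *step 1:* Label the registers coherently, obtaining $\mathbf k$. Measure whether its type satisfies $\|\tau-\bar\tau\|_1\le w$, and abort if it does not.
>
> *step 2:* For each $k$ with $\tau_k<\bar\tau_k$, create $\bar\tau_k-\tau_k$ pairs $|v_k\rangle|u_k\rangle$.
>
> *step 3:* Move $\bar\tau_k$ copies of each $|v_k\rangle$ to a fixed block. Move the remaining copies and the new states $|u_k\rangle$ to $w$ message registers, padded with zeros.
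>
> *step 4:* Replace $\mathbf k$ by its type and its position among the strings of that type.
>
> *step 5:* Discard the fixed block.
>
> **Outputs:** The message registers, the type and the position.

The decoder prepares $|\Theta\rangle$ by creating pairs and discarding their second halves. It then undoes steps 4, 3 and 2, and finally the labelling.

### C. Errors and complexity

Steps 2 and 3 are unitaries controlled by $\mathbf k$, and the message occupies $\|\tau-\bar\tau\|_1\le w$ registers. Step 4 is enumerative coding. It and its inverse take polynomial time, so it can be done without garbage [20]. For $m,w\le\mathrm{poly}(n)$, the encoder and decoder have polynomial size, and their accumulated labelling error is exponentially small.

Up to that error, the discarded block is $|\Theta\rangle$ for every accepted $\mathbf k$. On the support of $A^{\otimes m}$, the accepting branch of the code therefore acts as the projector onto the accepted types. By Eq. (3),
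$$F\ge\Pr[\|\tau-\bar\tau\|_1\le w]^2-o(1),\qquad r\le wn+\max_{\tau\text{ accepted}}\log\#\tau+O(R\log(m+1)). \tag{4}$$
This holds without an oracle and relative to every oracle.

## III. A DATA SET WITH A CONSERVED CHARGE

Throughout this section, $2\le R\le\mathrm{poly}(n)$ and $n$ is sufficiently large. The letter $C$ denotes absolute constants.

### A. The oracle and the data set

Set
$$\Gamma=\mathbb F_2^{\,n-\lceil\log R\rceil},\qquad \nu=|\Gamma|,\qquad p=(n\nu)^{-1/2},\qquad K=p\nu=\frac1{np}.$$
For each $k\in[R]$, choose sets $S_k,T_k\subseteq\Gamma$ by including every element independently with probability $p$. For $d\in\Gamma$, define the list
$$L_k(d)=\{a\in S_k:\ a+d\in T_k\}.$$
The oracle answers membership queries for $S_k$ and $T_k$. If $|L_k(d)|\le n$, it also returns any requested bit of a fixed encoding of that list. In all other cases it returns zero. The sets for different $n$ are independent.

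Call the sets *regular* if all lists have at most $n$ elements and all sets have at least $(1-2^{-n/20})K$ elements. A given list is too long with probability at most $(\nu p^2)^n=n^{-n}$. By Chebyshev's inequality and a union bound, regularity fails with probability at most $2^nn^{-n}+2R\,2^{n/10}/K=2^{-\Omega(n)}$.

Let $|S\rangle$ denote the uniform superposition over a set $S$. For any spectrum $\lambda$, the *oracle source* is Eq. (1) with
$$|v_k\rangle=|k\rangle|S_k\rangle,\qquad |u_k\rangle=|k\rangle|T_k\rangle. \tag{5}$$
Its data matrix consists of $R$ constant blocks, and an entry can be read with two queries.

For regular sets this source is efficient. Call $(d,i)\in\Gamma\times[n]$ valid if $i\le|L_k(d)|$. There are $|S_k||T_k|$ valid pairs, which is a fraction at least $1/(4n^2)$. Exact amplitude amplification, with this number built into the circuit, prepares their uniform superposition in $O(n)$ rounds.

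Now send $(d,i)$ to $(a,a+d)$, where $a$ is the $i$th element of $L_k(d)$. This is a bijection onto $S_k\times T_k$, and the oracle computes it in both directions. We thus obtain $|S_k\rangle|T_k\rangle$ with clean ancillas. Controlling the procedure on $\sum_k\sqrt{\lambda_k}|k\rangle|k\rangle$ gives $|X\rangle$.

### B. Charge violation in one step

A *network* is a scalar
$$c=V_qB_qV_{q-1}\cdots B_1V_0 .$$
The $V_i$ are contractions between finite-dimensional spaces and do not depend on the sets. Each *step* $B_i$ is a query or one of $|v_k\rangle,\langle v_k|,|u_k\rangle,\langle u_k|$, tensored with an identity.

Let $e_k$ be the $k$th unit vector of $\mathbb Z^R$. Assign charge $e_k$ to $|v_k\rangle$ and $\langle u_k|$, charge $-e_k$ to $\langle v_k|$ and $|u_k\rangle$, and charge zero to queries. The charge $j$ of the network is the sum over its steps. We will show that $c$ is exponentially small in $\|j\|_1$.

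For the analysis, replace the normalizations $|S_k|^{-1/2}$ and $|T_k|^{-1/2}$ by $K^{-1/2}$, and call the resulting scalar $\tilde c$. Let each step act by multiplication on the $L^2$ space of the random sets, tensored with the workspace. Then
$$\mathbb E\,\tilde c=\langle\mathbf 1|V_qB_q\cdots B_1V_0|\mathbf 1\rangle, \tag{6}$$
where $\mathbf 1$ is the constant function.

This $L^2$ space has one qubit for each membership indicator $\chi$, with orthonormal basis $|0\rangle=1$ and $|1\rangle=(\chi-p)/\sqrt{p(1-p)}$. Multiplication by $\chi$ is the projector onto $\sqrt p\,|0\rangle+\sqrt{1-p}\,|1\rangle$. Let $\mathcal N(S_k)$ and $\mathcal N(T_k)$ count the qubits in state $|1\rangle$ belonging to each set, and let $\mathcal N$ be the total count.

For signs $\sigma_k=\pm1$, define
$$Q=\sum_k\sigma_k\big(\mathcal N(S_k)-\mathcal N(T_k)\big).$$
Write $B=\sum_hB^{(h)}$, where $B^{(h)}$ raises $Q$ by $h$. This component is the average of $e^{-ih\theta}e^{i\theta Q}Be^{-i\theta Q}$ over $\theta$, so taking a component never increases the norm. Let $h_0$ be the inner product of $\sigma$ with the charge of the step.

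**Lemma 1.** *Let $t\ge12$ be an integer with $\eta=\sqrt{t/K}\le1/2$, and let $P$ project onto $\mathcal N\le t$. Every step satisfies $\|B\|\le2^n$ and*
$$\|PB^{(h_0)}P\|\le1,\qquad \|PB^{(h)}P\|\le C\eta^{|h-h_0|}, \tag{7}$$
$$\|2^{\min(\mathcal N,t)}B\,2^{-\mathcal N}P\|\le C. \tag{8}$$

*Proof.* We use the identity $p=\eta^2/(nt)$ throughout.

*Kets and bras.* A ket has the form $B=K^{-1/2}\sum_a|k,a\rangle\otimes\chi_a$, so $\|B\|\le p^{-1/2}\le2^n$. Its parts that raise, preserve and lower $\mathcal N$ obey
$$B_+^\dagger B_+\le\frac{p\nu}K=1,\qquad B_0^\dagger B_0\le\frac{\nu p^2+\mathcal N}K,\qquad B_-^\dagger B_-\le\frac{p\,\mathcal N}K .$$
On $\mathcal N\le t+1$, their norms are at most $1$, $\sqrt2\eta$ and $\sqrt2\eta^2$. They have $|h-h_0|=0,1,2$, respectively. This gives Eqs. (7) and (8) for kets and, by taking adjoints, for bras.

*Membership queries.* Any query is unitary, so its component with $h=0$ has norm at most one. It is a direct sum of multiplications by $1-2O(a)$, so it suffices to bound one oracle bit at a time. A membership bit acts on one qubit and has off-diagonal entries at most $\sqrt p\le\eta$. Both bounds follow.

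*List queries.* Fix $k$ and $d$. Pair the qubit for $a\in S_k$ with the qubit for $a+d\in T_k$. Let $\Pi_a$ be the product of their indicators, which is a rank-one projector on this pair. Different $a$ use disjoint pairs. A list bit has the form
$$J=\sum_{L\in\mathcal L}\Pi_L,\qquad \Pi_L=\prod_{a\in L}\Pi_a\prod_{a\notin L}(1-\Pi_a),$$
where all sets in the family $\mathcal L$ have at most $n$ elements.

Take $\alpha,\alpha'\in[\eta,1/\eta]$ with $\alpha\alpha'\in[1/4,4]$, and put $W=\alpha^{\mathcal N(S_k)}\alpha'^{\,\mathcal N(T_k)}$. On one pair, $\tilde\Pi=W\Pi_aW^{-1}=|f\rangle\langle f'|$, where
$$f=\begin{pmatrix}\sqrt p/\alpha\\ \sqrt{1-p}\end{pmatrix}\otimes\begin{pmatrix}\sqrt p/\alpha'\\ \sqrt{1-p}\end{pmatrix},\qquad f'=\begin{pmatrix}\sqrt p\,\alpha\\ \sqrt{1-p}\end{pmatrix}\otimes\begin{pmatrix}\sqrt p\,\alpha'\\ \sqrt{1-p}\end{pmatrix}.$$
Set $\gamma=1-1/n$. Since $\|f\|^2\le(1+1/(nt))^2$, we have $2-(1+\gamma)\|f\|^2\ge1/(2n)$. For a vector $\psi$ of the pair and $\mu=\langle f'|\psi\rangle$, completing the square gives
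$$\begin{aligned}\|(1-\tilde\Pi)\psi\|^2+\gamma\|\tilde\Pi\psi\|^2&=\|\psi\|^2+2\operatorname{Re}\big(\mu\langle\psi|f'-f\rangle\big)-\big(2-(1+\gamma)\|f\|^2\big)|\mu|^2\\&\le\|\psi\|^2+2n\,|\langle f'-f|\psi\rangle|^2 .\end{aligned}$$

The $11$ entry of $f'-f$ vanishes. In absolute value, its $00$ entry is at most $4p$ and its other two entries are at most $(nt)^{-1/2}$. The last term above is therefore at most
$$\frac{64}\nu|\psi_{00}|^2+\frac8t\big(|\psi_{01}|^2+|\psi_{10}|^2\big).$$
Taking the tensor product of these $\nu$ inequalities between positive operators yields
$$\sum_L\gamma^{|L|}\,\tilde\Pi_L^\dagger\tilde\Pi_L\le e^{64}e^{8\mathcal N/t},\qquad \tilde\Pi_L=W\Pi_LW^{-1}.$$
Replacing $W$ by $W^{-1}$ gives the same bound for $\tilde\Pi_L\tilde\Pi_L^\dagger$.

Each $\tilde\Pi_L$ is idempotent, and $\gamma^{|L|}\ge1/4$ for $L\in\mathcal L$. By the Cauchy–Schwarz inequality,
$$|\langle\phi|WJW^{-1}|\psi\rangle|\le\sum_{L\in\mathcal L}\|\tilde\Pi_L^\dagger\phi\|\,\|\tilde\Pi_L\psi\|\le C\,\|e^{4\mathcal N/t}\phi\|\,\|e^{4\mathcal N/t}\psi\|. \tag{9}$$

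Choosing $(\alpha,\alpha')=(\eta^{\pm1},\eta^{\mp1})$ gives $\|P\eta^{\pm Q}J\eta^{\mp Q}P\|\le C$. Taking components proves Eq. (7). Choosing $\alpha=\alpha'=2$ proves Eq. (8), because $2^{\min(\mathcal N,t)}\le e^4\,2^{\mathcal N}e^{-4\mathcal N/t}$. ∎

### C. Charge violation in a circuit

From now on, let
$$\max(n,R)\le s\le2^{n/20},\qquad \zeta=s^5\,2^{-n/4}. \tag{10}$$

**Lemma 2.** *Fix a network with at most $8s$ steps and charge $j\ne0$. The probability that the sets are regular and $|c|>\frac12\zeta^{\|j\|_1}$ is at most $4^{-s^4}$.*

*Proof.* Put $q=8s$, $\ell=s^4$, $t=6\ell qn$ and $\kappa=q\eta$. Since $K\ge2^{n/2}/(2s)$, we have
$$2^{-n}\le\kappa\le Cs^{9/2}2^{-n/4}=C\zeta/\sqrt s<1 .$$
In particular, Lemma 1 applies. Choose the signs so that $\sigma\cdot j=\|j\|_1$.

All steps are real. The complex conjugate of $\tilde c$ is thus obtained by conjugating the $V_i$, and is a network with the *same* charge. Hence $|\tilde c|^{2\ell}$ is a network with $q'\le2\ell q$ steps and charge $2\ell j$. We evaluate its mean by Eq. (6).

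First insert $P$ after every step, and let $\psi_i$ be the vector obtained after $i$ steps. Equation (8) gives $\|2^{\mathcal N}\psi_i\|\le C^i$ by induction. It also shows that the part removed at step $i$ has norm at most $2^{-t}C^i$. Each later step enlarges that part by at most $2^n$. The insertions therefore change the mean by at most
$$q'\,2^{nq'-t}\le2^{-2\ell qn}\le\kappa^{2\ell\|j\|_1}.$$

Next conjugate every factor by $\kappa^Q$. This leaves the product unchanged, since $Q\mathbf 1=0$ and $Q$ commutes with the $V_i$. By Eq. (7),
$$\|\kappa^QPBP\kappa^{-Q}\|\le\kappa^{h_0}\Big(1+2C\sum_{i\ge1}(\eta/\kappa)^i\Big)\le\kappa^{h_0}(1+4C/q).$$
The exponents $h_0$ sum to $2\ell\|j\|_1$, so
$$\mathbb E|\tilde c|^{2\ell}\le\big(C\kappa^{\|j\|_1}\big)^{2\ell}.$$

By Markov's inequality, $|\tilde c|\le2C\kappa^{\|j\|_1}$ except with probability $4^{-\ell}$. For regular sets, $|c|\le(1-1/s)^{-4s}|\tilde c|$. The ratio $\zeta/\kappa\ge\sqrt s/C$ absorbs these constant factors. ∎

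We now pass from scalars to operators, and from one network to all small circuits. The symbol $\|\cdot\|_2$ denotes the Hilbert–Schmidt norm.

**Lemma 3.** *The oracle can be chosen so that, for all large $n$, the sets are regular and the following hold for every $s$ in Eq. (10), every circuit of size $s$, all $k\ne l$ and all types $\tau\ne\tau'$.*

*(i) If the circuit is a channel $\mathcal D$ from $r$ qubits to $m$ data registers, then*
$$\sum_{\mathbf k\in\tau,\ \mathbf l\in\tau'}\big\|\mathcal D^\dagger(|v_{\mathbf l}\rangle\langle v_{\mathbf k}|)\big\|_2^2\le2^r\sqrt{\#\tau\,\#\tau'}\;\zeta^{2\|\tau-\tau'\|_1}.$$

*(ii) If it is a channel $\mathcal E$ from one data register to $r$ qubits, then $\|\mathcal E(|v_k\rangle\langle v_l|)\|_2^2\le2^r\zeta^4$.*

*(iii) If it prepares a state $\varrho$ of $r$ qubits and an index register, then $\|\langle u_k|\varrho|u_l\rangle\|_2^2\le2^r\zeta^4$.*

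*Proof.* Let $|\Phi\rangle=2^{-r/2}\sum_i|i\rangle|i\rangle$. Every operator $Y$ on $r$ qubits satisfies
$$\|Y\|_2^2=2^r\langle\Phi|Y\otimes\bar Y|\Phi\rangle. \tag{11}$$
Define $|\Xi_\tau\rangle=(\#\tau)^{-1/2}\sum_{\mathbf k\in\tau}|v_{\mathbf k}\rangle|v_{\mathbf k}\rangle$. Let $U$ be the unitary formed by the circuit and its complex conjugate, side by side. Since the $v_k$ are real, Eq. (11) shows that the sum in (i) equals $2^r\sqrt{\#\tau\,\#\tau'}\,c$, where
$$c=\langle\Phi,0|\,U^\dagger\big(|\Xi_{\tau'}\rangle\langle\Xi_\tau|\otimes I\big)U\,|\Phi,0\rangle .$$

This scalar is a network. To see it, fix $\mathbf k_0\in\tau$ and register permutations $\pi_{\mathbf k}$ taking $\mathbf k_0$ to $\mathbf k$. Project onto the labels $\mathbf k_0$ and apply $(\#\tau)^{-1/2}\sum_{\mathbf k}\pi_{\mathbf k}\otimes\pi_{\mathbf k}$. The summands have orthogonal ranges, so this is a contraction. It is independent of the sets and sends $|v_{\mathbf k_0}\rangle|v_{\mathbf k_0}\rangle$ to $|\Xi_\tau\rangle$. Thus $c$ has at most $4s+4m\le8s$ steps and charge $2(\tau'-\tau)$.

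In the same way, the quantities in (ii) and (iii) are $2^r$ times
$$\langle v_l,v_l,0|U^\dagger\big(|\Phi\rangle\langle\Phi|\otimes I\big)U|v_k,v_k,0\rangle\quad\text{and}\quad\langle0|U^\dagger\big(|\Phi,u_l,u_l\rangle\langle\Phi,u_k,u_k|\otimes I\big)U|0\rangle .$$
Both are networks with $\|j\|_1=4$.

It remains to treat all circuits at once. Condition on the oracle at the other values of $n$, so that queries to those parts are fixed unitaries. Round each two-qubit gate to a fixed net of accuracy $2^{-9ns}$. This changes $c$ by at most $4s\,2^{-9ns}\le\frac12\zeta^{\|j\|_1}$.

There are $2^{O(s^3)}$ choices of layout, rounded gates, labels and types. By Lemma 2, the probability that the sets are regular and some bound fails is at most $\sum_{s\ge n}2^{O(s^3)}4^{-s^4}$. This and the probability of irregularity are summable in $n$. The Borel–Cantelli lemma completes the proof. ∎

We fix such an oracle for the rest of the paper.

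**Lemma 4.** *Consider an $r$-qubit code for $m$ copies of the oracle source, with decoder size $s$ as in Eq. (10). There are vectors $g_\tau$ of norm at most one such that $F=\|\mathbb E\,g_\tau\|^2$ and, for $\tau\ne\tau'$,*
$$|\langle g_{\tau'},g_\tau\rangle|^2\le\frac{2^r\,\zeta^{2\|\tau-\tau'\|_1}}{\sqrt{\#\tau\,\#\tau'}}. \tag{12}$$

*Proof.* Let $g_{\mathbf k}$ have entries $\langle v_{\mathbf k}|E_i|v_{\mathbf k}\rangle$, and let $g_\tau$ be its average over $\mathbf k\in\tau$. The norm bound follows from $\sum_iE_i^\dagger E_i=I$, and the formula for $F$ is Eq. (3). Moreover,
$$\langle g_{\tau'},g_\tau\rangle=\frac1{\#\tau\,\#\tau'}\sum_\omega\sum_{\mathbf k\in\tau,\ \mathbf l\in\tau'}\operatorname{tr}\Big[\mathcal E_\omega(|v_{\mathbf k}\rangle\langle v_{\mathbf l}|)\;\mathcal D_\omega^\dagger(|v_{\mathbf l}\rangle\langle v_{\mathbf k}|)\Big].$$
Channels contract the trace norm, which dominates the Hilbert–Schmidt norm. Hence
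$$\sum_\omega\Big(\frac1{\#\tau\,\#\tau'}\sum_{\mathbf k,\mathbf l}\|\mathcal E_\omega(|v_{\mathbf k}\rangle\langle v_{\mathbf l}|)\|_2^2\Big)^{1/2}=\sum_\omega\big\|(\mathcal E_\omega\otimes\mathrm{id})(|\Xi_\tau\rangle\langle\Xi_{\tau'}|)\big\|_2\le1 .$$
Apply the Cauchy–Schwarz inequality for each $\omega$, and then Lemma 3(i). ∎

## IV. THE COST OF DIMENSIONALITY REDUCTION

### A. One copy and its use in quantum machine learning

**Theorem 1.** *Let $2\le R\le\mathrm{poly}(n)$. Relative to the classical oracle above, the source in Eq. (5) is efficient for every spectrum $\lambda$. For all large $n$, all $s\ge\max(n,R)$ and all $r$, the following hold with $\delta=s^{10}2^{(r-n)/2}$.*

*(a) A state prepared by a circuit of size $s$ has fidelity at most $\max_k\lambda_k+R\delta$ with $|Z\rangle$, for every choice of the $r$-qubit states $|z_k\rangle$.*

*(b) An $r$-qubit code for one copy with decoder size $s$ has $F\le\sum_k\lambda_k^2+\delta$.*

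*(c) A circuit of size $s$ from $n$ to $r$ qubits maps the orthogonal states $(|v_1\rangle\pm|v_2\rangle)/\sqrt2$ to states at trace distance at most $s^{10}2^{r-n/2}$.*

*Proof.* The bounds are trivial for $s>2^{n/20}$. Otherwise Lemmas 3 and 4 apply, and $\delta=2^{r/2}\zeta^2$.

For (a), expand $\langle Z|\varrho|Z\rangle$ in $k$ and $l$. The diagonal terms sum to at most $\max_k\lambda_k$. By Lemma 3(iii), the others sum to at most $\delta(\sum_k\sqrt{\lambda_k})^2\le R\delta$.

Part (b) is Lemma 4 with $m=1$.

For (c), the two density matrices differ by $|v_1\rangle\langle v_2|+|v_2\rangle\langle v_1|$. Use Lemma 3(ii) and $\|Y\|_1\le2^{r/2}\|Y\|_2$. ∎

The leading terms are those of trivial strategies. In (a), one prepares only the largest term of $|Z\rangle$. In (b), one measures the label and sends it classically. The threshold $n/2$ in (c) is also sharp, because a random Clifford encoding into slightly more than $n/2$ qubits preserves the principal subspace for an unbounded decoder [21].

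For example, take $\lambda=(2/3,1/3)$. The data state, its eigenvalues and the evolution $e^{-iAt}$ are all available, so the resonant stage of QRDR runs efficiently. Yet preparing its intended one-qubit output with fidelity $0.7$ requires size $2^{\Omega(n)}$, by any method. An additional resource, such as the reference state assumed in Refs. [2,6], is therefore necessary.

Part (c) applies to classification. Before reduction, swap tests against labelled examples separate the two test states. After any polynomial-size circuit reduces them to $0.49n$ qubits, no classifier can separate them from polynomially many copies.

### B. Many copies and the second-order law

Let $\xi\in\mathbb R^R$ be a centered Gaussian vector with covariance $\operatorname{diag}(\lambda)-\lambda\lambda^T$, and set
$$\beta(y)=\Pr[\,\|\xi\|_1>y\,].$$
By the central limit theorem, $(\tau-m\lambda)/\sqrt m$ converges in distribution to $\xi$.

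**Theorem 2.** *Fix $y>0$ and a spectrum of $R\ge2$ distinct positive eigenvalues. Let $n,m\to\infty$ with $m\le\mathrm{poly}(n)$, and let $r=\lfloor mH+y\,n\sqrt m\rfloor$.*

*(a) Every efficient source with this spectrum has an $r$-qubit code with polynomial-size encoder and decoder and error at most $2\beta(y)+o(1)$.*

*(b) For the oracle source, every $r$-qubit code with decoder size $2^{o(n)}$ has error at least $\beta(y)/2-o(1)$.*

*Proof.* Stirling's formula gives $\log\#\tau=mH+O(\sqrt m)$ whenever $\|\tau-m\lambda\|_1=O(\sqrt m)$.

(a) Run Algorithm 1 with $\bar\tau_k=\lfloor m\lambda_k\rfloor$ and $w=\lfloor(y-n^{-1/2})\sqrt m\rfloor$. By Eq. (4), it uses at most $mH+yn\sqrt m-\sqrt{nm}+O(\sqrt m)\le r$ qubits. Since $\|\xi\|_1$ has no atoms, the acceptance probability tends to $1-\beta(y)$. Thus $F\ge1-2\beta(y)-o(1)$.

(b) The distribution of $\xi$ is symmetric. We can therefore couple two random types with $\xi$ so that, in probability,
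$$\frac{\tau-m\lambda}{\sqrt m}\to\xi,\qquad\frac{\tau'-m\lambda}{\sqrt m}\to-\xi .$$
Both types have the multinomial distribution, so convexity gives
$$F=\Big\|\mathbb E\,\frac{g_\tau+g_{\tau'}}2\Big\|^2\le\frac12+\frac12\,\mathbb E|\langle g_{\tau'},g_\tau\rangle| .$$

Here $\|\tau-\tau'\|_1=(2\|\xi\|_1+o(1))\sqrt m$ in probability, and $\zeta^2=2^{-(1/2-o(1))n}$. The logarithm of the right side of Eq. (12) is therefore
$$n\sqrt m\,\big(y-\|\xi\|_1+o(1)\big).$$
On the event $\|\xi\|_1>y$, the overlap tends to zero in probability. It is always at most one, so $F\le1-\beta(y)/2+o(1)$. ∎

To extract the code length, note that
$$\bar y=\mathbb E\|\xi\|_1=\sqrt{2/\pi}\,\sum_k\sqrt{\lambda_k(1-\lambda_k)}$$
differs from $\sqrt{2/\pi}\operatorname{tr}\sqrt A$ by at most one. Also $\|\xi\|_1=\max_{\sigma\in\{\pm1\}^R}\sigma\cdot\xi$, and each $\sigma\cdot\xi$ has variance at most one. By Gaussian concentration, a deviation from $\bar y$ by $h$ in a given direction has probability at most $e^{-h^2/2}$.

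Fix a target error $0<\epsilon<1/2$. By (a), every $y>\bar y+\sqrt{2\ln(2/\epsilon)}$ is sufficient. By (b), the oracle source requires $\beta(y)\le2\epsilon$, and hence $y\ge\bar y-\sqrt{-2\ln(1-2\epsilon)}$. The optimal length, in the worst case over oracles and efficient sources, is thus
$$r=mH+\Big(\sqrt{2/\pi}\,\operatorname{tr}\sqrt A+O_\epsilon(1)\Big)\,n\sqrt m . \tag{13}$$

The bound on the $O_\epsilon(1)$ term is independent of the rank and the spectrum. The whole coefficient is strictly positive, since $\beta(y)\to1$ as $y\to0$. Approaching the entropy rate therefore requires blocks with $m\gg n^2$. Table I summarizes the comparison.

**TABLE I.** Qubits needed for a fixed nondegenerate spectrum of rank $R\ge2$ at small constant error.

| Setting | One copy | $m$ copies |
|---|---|---|
| Unlimited computation [4,5] | $\le\lceil\log R\rceil$ | $mH+O(\sqrt m)$ |
| Polynomial size, any efficient source | $\le n$ | $\le mH+(\bar y+O(1))\,n\sqrt m$ |
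| Polynomial size, oracle source | $\ge n-O(\log n)$ | $\ge mH+(\bar y-O(1))\,n\sqrt m$ |

### C. The exact fidelity at rank two

For $R=2$, a type is determined by $i=\tau_1$ and has probability $p_i=\binom mi\lambda_1^i\lambda_2^{m-i}$. For an integer $0\le w\le m$, define
$$F_{m,w}=\max\Big\{\sum_{i,i'=0}^m p_ip_{i'}G_{ii'}\ :\ G\succeq0\text{ real},\ \ G_{ii}\le1,\ \ G_{ii'}=0\text{ if }|i-i'|>w\Big\}.$$

**Theorem 3.** *Fix $R=2$, $\lambda_1\ne\lambda_2$, $m$, $w$ and $0<\theta<1$. Let $r=\lfloor(w+\theta)n\rfloor$ and $n\to\infty$. Every efficient source has a polynomial-size $r$-qubit code with $F\ge F_{m,w}-o(1)$. For the oracle source, every $r$-qubit code with decoder size $2^{o(n)}$ has $F\le F_{m,w}+o(1)$.*

*Proof.* If $|i-i'|>w$, Eq. (12) gives $|\langle g_{i'},g_i\rangle|^2\le2^r\zeta^{4(w+1)}\to0$. Every limit point of the real part of the Gram matrix is therefore feasible. This proves the converse.

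For the code, take an optimal $G$. A positive definite band matrix has a Cholesky factor with the same bandwidth, and the semidefinite case follows by taking a limit. Hence $G_{ii'}=\sum_bh_b(i)h_b(i')$, with at most $m+1$ terms, where each $h_b$ is supported in an interval $[i_b,i_b+w]\subseteq[0,m]$.

Since $\sum_bh_b(i)^2\le1$, the operators $h_b(\tau_1)$ and one failure outcome define a measurement. Use it in step 1 of Algorithm 1. On outcome $b$, continue with the stock $\bar\tau=(i_b,\,m-i_b-w)$ and append $b$ to the message. Every surviving type is at distance $w$ from this stock, so the message has $wn+O(1)$ qubits. By Eq. (3), the fidelity is at least $\sum_b(\sum_ip_ih_b(i))^2-o(1)=F_{m,w}-o(1)$. ∎

The limit does not depend on $\theta$. Only whole $n$-qubit registers improve the worst-case fidelity.

## V. DISCUSSION

Low rank, a constant gap and efficient preparation allow the principal components of a data set to be labelled. Relative to a classical oracle, they do not allow the components to be erased. A block code can discard the expected number of copies of each component, but each unit of deviation then costs a full register. Algorithm 1 pays this cost, and Lemma 4 shows that it is unavoidable for the oracle source. Together they give Eq. (13).

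The lower bounds are oracle results. They exclude any general method that treats the data access as a black box, but they do not show that a particular physical data set is hard. They also leave intact the algorithms that are given a reference state or reversible access to individual data vectors.

Three questions remain open. The first is to close the factor of four between the two error bounds in Theorem 2. The second concerns degenerate spectra, where our lower bounds still hold but Algorithm 1 cannot in general assign the labels. The third is whether an explicit family of circuits, without an oracle, obeys the same conservation law.
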